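# Bandit shortest paths in graphs with cycles: Near-optimal regret in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adversarial shortest path problem with bandit feedback in an arbitrary directed graph, where the learner must play simple paths. Known efficient algorithms either need an acyclic graph or play walks with loops, and the exploration bases they rely on are NP-hard to find for simple paths. For every fixed $\varepsilon>0$, we give an algorithm with regret $n^{O(1/\varepsilon)}T^{1/2+\varepsilon}$ on any $n$-vertex digraph, running in time $n^{O(\log T)}$. The exponent $1/2$ is optimal.

## 1 Introduction

Routing with *end-to-end feedback* is one of the founding examples of linear bandit learning (Awerbuch and Kleinberg, 2004; McMahan and Blum, 2004). In each of $T$ rounds, (a) an adversary assigns nonnegative losses to the edges of a directed graph, (b) the learner chooses a path from a source to a sink, and (c) the learner suffers and observes only the total loss of that path. The goal is to do nearly as well as the best fixed path. In acyclic graphs, regret $\mathrm{poly}(n)\sqrt T$ is attainable in polynomial time, up to logarithms (Abernethy et al., 2008; Cesa-Bianchi and Lugosi, 2012).

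Networks usually contain cycles. The standard remedy unrolls the graph into layers, so that the learner plays walks that may revisit a vertex. If routes must be loop-free, the remedy fails. Erasing the loops of a walk lowers its loss, but it also removes them from the observation. Nor can one work with simple paths directly, since it is NP-hard to decide whether a given edge lies on one (Fortune et al., 1980). Hence it is NP-hard even to find simple paths that span all the others. To our knowledge, no published algorithm for this problem has both subexponential running time and regret $\mathrm{poly}(n)T^{1-c}$, for any $c>0$.

We show that the optimal regret exponent is attainable in quasi-polynomial time on every digraph, against adaptive adversaries.

The first part of the paper treats an offline question: how to find a shortest path when only the total costs of simple paths can be queried. We give a quasi-polynomial algorithm that tolerates errors *proportional to the suboptimality of the queried path*. It is a version of the Bellman–Ford algorithm that compares two partial paths by a recursive lookahead. Nonnegativity of the costs implies that a wrong comparison loses only about half of the lookahead's own error.

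The second part turns this into a bandit algorithm. Measuring every relevant path equally well would lead to regret of order $T^{2/3}$. We instead explore at several rates and discover paths to explore as the offline algorithm asks for them. Once the learner has built up a lead over a path, it spends that lead on measuring the path less accurately. A determinant argument bounds how often the exploration scheme can change.

### 1.1 Preliminaries

Let $G=(V,E)$ be a digraph with $n$ vertices, $m\le n^2$ edges and no parallel edges. We may assume that no edge enters the source or leaves the sink. Let $\mathcal P\subset\{0,1\}^E$ be the nonempty set of simple source–sink paths. We write $\ell(y)=\langle\ell,y\rangle$.

In round $t$ the adversary, knowing the past, picks $\ell_t\in[0,1]^E$ with $\ell_t(y)\le1$ for all $y\in\mathcal P$. The learner draws $y_t\in\mathcal P$ and observes $\ell_t(y_t)$. We measure

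$$\mathrm{Regret}(T)=\mathbb E\Big[\sum_{t=1}^T\ell_t(y_t)-\min_{x\in\mathcal P}\sum_{t=1}^T\ell_t(x)\Big].$$

Running times count real arithmetic operations. Let $\mathcal Q$ be the polytope of unit source–sink flows in $[0,1]^E$. Flows serve as a convex surrogate for paths.

**Lemma 1 (Flow rounding).** *Given $z\in\mathcal Q$, one can compute in polynomial time a distribution on $\mathcal P$ whose mean is at most $z$ in every coordinate.*

To see this, decompose $z$ into simple paths and cycles and discard the cycles.

**Related work.** With full information, nonnegative shortest path computations suffice for $\sqrt T$ regret (Kalai and Vempala, 2005). With bandit feedback, exponential weights over $\mathcal P$ attains $\mathrm{poly}(n)\sqrt T$ regret in exponential time (Dani et al., 2007; Bubeck et al., 2012). Efficient methods exploit acyclicity (György et al., 2007; Maiti et al., 2025), or need a tractable convex hull or linear optimization with signed costs (Abernethy et al., 2008; Ito et al., 2019). Signed optimization over $\mathcal P$ is NP-hard.

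The closest general results are the reductions of Kakade et al. (2009), Garber (2017) and Hazan et al. (2018). They need optimization only for nonnegative costs, but take an exploration basis as input and give regret $T^{2/3}$. Hazan et al. ask whether $\sqrt T$ is possible in that model. Our result concerns paths rather than general oracles, and it needs no basis.

Several ingredients are borrowed. Discarding the cycles of a flow appears in Koolen et al. (2010). Charging the learner for a vector that dominates its play is used by Kakade et al. (2009) and, with surrogate losses, by Foster and Krishnamurthy (2018). We use the comparator-adaptive algorithm of Cutkosky and Orabona (2018) as a black box. Our determinant potentials follow Abbasi-Yadkori et al. (2011) and Russo and Van Roy (2013).

## 2 Shortest paths from approximate costs

Fix unknown costs $c\in\mathbb R_+^E$ with $c(y)\le F$ on $\mathcal P$, and let $\mathrm{gap}(y)=c(y)-\min_{x\in\mathcal P}c(x)$. A query $y\in\mathcal P$ is answered with an interval $[f^-(y),f^+(y)]$. Throughout the paper, $\kappa=1/(600n^7)$.

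**Definition 2.** A collection of answers is *$\xi$-accurate* if there is a constant $\theta$ such that every queried $y$ satisfies

$$c(y)+\theta\in[f^-(y),f^+(y)]\qquad\text{and}\qquad f^+(y)-f^-(y)\le\kappa\,\mathrm{gap}(y)+\xi .$$

Dynamic programming must compare two paths $P,P'$ from the source to a vertex $v$. The obvious approach is to append a common suffix to both, and it meets two obstacles.

1. **Blocking.** Every suffix may intersect $P$ or $P'$. The difference $c(P)-c(P')$ then need not be determined by the costs of simple paths.
2. **Precision.** A common suffix may exist but be so expensive that the answers are useless.

We handle both by recursion.

**Subproblems.** An *instance* $(A,U,Z)$ consists of disjoint simple paths $A$, from the source to a vertex $a$, and $Z$, from a vertex $b$ to the sink, and a vertex set $U$ that meets $A\cup Z$ exactly in $\{a,b\}$. A *filling* is a simple $a$–$b$ path $y$ in the induced graph $G[U]$. The concatenation $AyZ$ then lies in $\mathcal P$. We write $P[..w]$ for the initial segment of $P$ ending at $w$.

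**Algorithm 1: Lookahead$_d(A,U,Z)$**, for an instance that has a filling.

1. If $d=0$, return any filling.
2. Start a *pool* containing the trivial path at $a$.
3. Make $n$ passes. In each pass, for every $v\ne b$, hold a knockout tournament among the pool paths ending at $v$, using the matches below. Then add to the pool all simple one-edge extensions of the winners in $G[U]$. No path ever leaves the pool.
4. Among the pool paths ending at $b$, together with one arbitrary filling, return the $y$ that minimizes $f^+(AyZ)$.

**Matches.** Let $P,P'$ end at $v$. For each $w\in(P'\setminus P)\cup\{v\}$, put $U_w=(U\setminus(P\cup P'))\cup\{w\}$ and compute

$$S_w=\mathrm{Lookahead}_{d-1}\big(AP'[..w],\,U_w,\,Z\big),$$
$$M_w=\mathrm{Lookahead}_{d-1}\big(AP,\,(U\setminus(P\cup S_w))\cup\{v,w\},\,S_wZ\big).$$

For $w=v$, take $M_w$ to be the trivial path. Skip $w$ if either instance has no filling. With $\min\emptyset=\infty$, define

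$$e(P,P')=\min_w\Big\{f^+(APM_wS_wZ)-f^-(AP'[..w]S_wZ)\Big\}.$$

The path $P$ wins if $e(P,P')<e(P',P)$, and ties are broken arbitrarily.

Costs are nonnegative, so accurate answers give $e(P,P')\ge c(P)-c(P')$. A match therefore keeps the path with the smaller certified disadvantage. Suppose that it wrongly discards a prefix of the optimal path. We show that some initial segment of the winner rejoins the optimal path, with an excess cost of at most about half the lookahead's error on the stretch it skips. The error thus contracts with each level of recursion.

**Theorem 3.** *Let $0<\xi<F$. Run Lookahead on the whole graph with depth $d=\lceil\log_{3/2}(F/\xi)\rceil$. It takes time $n^{O(d)}$ and queries the path that it returns. If the answers it receives are $\xi$-accurate, this path has gap at most $4n^3\xi$.*

The proof is in Appendix A.

**Corollary 4 (Fixed losses).** *If $\ell_t=\ell$ for all $t$, then an $\varepsilon$-optimal path can be found from at most $m$ observations in time $n^{O(\log(n/\varepsilon))}$.*

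Indeed, a queried path needs to be played only if it lies outside the span of the paths already played.

## 3 The bandit algorithm

Our algorithm, Handicap, has $J$ levels of exploration. For absolute constants $C_1,C_2$, set

$$h=\lceil C_1n^2\log T\rceil,\quad K=(h+1)^2,\quad \rho=T^{1/J},\quad p_j=\frac{\rho^{\,j-J}}{2hJ},\quad \lambda_j=\sqrt{\frac{p_{j-1}}{p_J}},\quad \mu=m\sqrt{p_0},$$
$$B=C_2hJ\sqrt T\log^2T,\qquad W=\frac{3^{J+1}hB}{\sqrt{p_J}},\qquad R=\frac{10W}{\kappa},\qquad \Theta_j=\frac{3R}{\lambda_j^2}.$$

**Exploration.** Level $j\in\{1,\dots,J\}$ keeps a set $H_j\subset\mathcal P$, initially empty, and explores each of its paths with probability $p_j$. For $0\le j\le J$ define

$$\Sigma_j=mp_0\,\mathrm{Id}+\sum_{1\le i\le j}p_i\sum_{y\in H_i}yy^\top,\qquad \|y\|_j=\sqrt{y^\top\Sigma_j^{-1}y},\qquad \nu_j(y)=\sqrt{p_j}\,\|y\|_j .$$

Note that $\nu_0\le1$ on $\mathcal P$. Let $\nu(y)=\max\{1,\nu_1(y),\dots,\nu_J(y)\}$. This is large when some level explores the direction $y$ poorly. The level-$j$ loss estimate is

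$$\hat\ell^{\,j}_t=\Sigma_j^{-1}y_t\,\ell_t(y_t)\,\mathbf 1\{\text{round $t$ explores at a level}\le j\}.$$

**Exploitation.** Flows $z_t\in\mathcal Q$ are chosen by the algorithm of Cutkosky and Orabona (Fact 9), run in the norm $\|\cdot\|_J$ on the vectors

$$g_t=\hat\ell^{\,J}_t+\mu\,\Sigma_J^{-1}z_t/\|z_t\|_J .$$

The second term compensates for the bias of the first. We charge the learner $q_t\ge0$ in round $t$. The total charge since the last restart is defined to be the running maximum of the partial sums of $\langle g_t,z_t\rangle$ since that restart, including the empty sum. The learner's *lead* over $y$ on an interval $I$, and its estimates, are

$$D_I(y)=\sum_{t\in I}\big(\ell_t(y)-q_t\big),\qquad \hat D^{\,j}_I(y)=\sum_{t\in I}\big(\hat\ell^{\,j}_t(y)-q_t\big).$$

**Handicaps.** Each level keeps an interval $I_j$ of recent rounds and an affine function $\hat\phi_j$, initially the constant $R$. The value $\hat\phi_j(y)$ estimates how far the learner can afford to fall behind $y$. Call $y$ *unsafe* if $\nu(y)>1$ and $\hat\phi_J(y)<R\,\nu(y)/2$, and *safe* otherwise.

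The operation Restart$(j)$ sets $H_i\leftarrow\emptyset$ and $\hat\phi_i\leftarrow\hat\phi_j$ for $i>j$, sets $I_i\leftarrow\emptyset$ for $i\ge j$, and restarts the flow algorithm.

**Algorithm 2: Handicap.** In each round $t$:

1. **Clear.** If some $y\in H_j$ has $\hat D^{\,j}_{I_j}(y)\ge\Theta_j$, take the smallest such $j$, set
$$\hat\phi_j\leftarrow\hat\phi_j+\lambda_j\big(\hat D^{\,j-1}_{I_j}+K^{J-j}\hat\phi_j\big),\qquad H_j\leftarrow\emptyset,$$
and call Restart$(j)$.
2. **Check.** Run Lookahead with $F=T^2$ and $\xi=1/(4n^3)$, answering a query $y$ with the interval
$$\hat D^{\,J}_{I_J}(y)+\hat\phi_J(y)\pm W\nu(y).$$
If it queries an unsafe $y$, stop the run. Insert $y$ into $H_j$ for the smallest $j$ with $\nu_j(y)>1$, call Restart$(j)$, and repeat this step.
3. **Play.** For each $j$ and $y\in H_j$, explore $y$ with probability $p_j$. With the remaining probability, round $z_t$ by Lemma 1. Append $t$ to every $I_j$.

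Theorem 5 is our main result. Its precise form is Theorem 8 in Appendix B.

**Theorem 5.** *For every digraph, every $T\ge3$ and every integer $J\ge1$, Handicap runs in time $n^{O(\log T)}$ and guarantees*

$$\mathrm{Regret}(T)\le(n\log T)^{O(J)}\,T^{\frac12+\frac1J}.$$

Taking $J=\lceil2/\varepsilon\rceil$, or $J=\lceil\sqrt{\log T/\log(n\log T)}\rceil$, gives the following.

**Corollary 6.** *In time $n^{O(\log T)}$ one can attain regret $O_\varepsilon(n^{O(1/\varepsilon)}T^{1/2+\varepsilon})$ for any fixed $\varepsilon\in(0,1)$, and also regret*

$$\mathrm{poly}(n,\log T)\,\sqrt T\,\exp\Big(O\big(\sqrt{\log T\cdot\log(n\log T)}\big)\Big).$$

We make three remarks.

1. The exponent $1/2$ cannot be lowered, even for a graph consisting of two disjoint paths (Auer et al., 2002).
2. The output of Lookahead is never used. A run that meets no unsafe path is itself a certificate that the learner competes with *every* path, including those outside the span of everything it has played.
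3. A handicap is built from the estimates of the next coarser level and is discounted by $\lambda_j$. This keeps it accurate on paths that are discovered later at level $j$.

## 4 Discussion

Loop-free routing with end-to-end feedback admits the optimal regret exponent in quasi-polynomial time on every digraph, although the span of the action set is NP-hard to compute.

Two gaps remain. We do not obtain polynomial time. The only superpolynomial step is Lookahead, so a faster algorithm with the guarantee of Theorem 3 would suffice. We also do not remove the factor $T^{o(1)}$ in Corollary 6, which comes from restarting the finer levels whenever a coarser one changes.

## A Proofs from Section 2

Each pass adds at most $n-1$ pool paths ending at a given vertex. A tournament therefore has at most $n^2-1$ matches, and each call makes $O(n^5)$ recursive calls. This gives the running time. Step 4 queries the returned path.

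Assume that the answers are $\xi$-accurate, and define

$$\delta(\tau)=\kappa\tau+\xi,\qquad r_d(\tau)=(2/3)^dF+3n^2\delta(\tau).$$

We prove the following by induction on $d$, for every call made during the run.

> $(\ast_d)$ If $x$ is a cheapest filling of $(A,U,Z)$, has $k$ edges, and $\mathrm{gap}(AxZ)=\tau$, then Lookahead$_d$ returns a filling of cost at most $c(x)+k\,r_d(\tau)$.

Theorem 3 follows by taking $\tau=0$, since $n(\xi+3n^2\xi)\le4n^3\xi$. Statement $(\ast_0)$ holds because every filling costs at most $F$.

### A.1 Setup

Fix $d\ge1$, assume $(\ast_{d-1})$, and write $x=(x_0,\dots,x_k)$. Put

$$r=r_{d-1}(\tau),\qquad \delta=\delta(\tau),\qquad \eta=\delta+\frac r{6n^2}.$$

Then

$$\frac r2+n^2\eta=r_d(\tau)\le r.\tag{1}$$

Let $\mathrm{dist}(u)$ be the $c$-distance from $a$ to $u$ in $G[U]$. For a path $P$ in $G[U]$ from a reachable vertex $u$ to a vertex $v$, define the reduced cost

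$$\bar c(P)=c(P)+\mathrm{dist}(u)-\mathrm{dist}(v).$$

It is nonnegative and additive, and it vanishes on subpaths of $x$. Every filling $y$ satisfies $\mathrm{gap}(AyZ)=\tau+\bar c(y)$.

Call a path from $a$ *clean at $i$* if it ends at $x_i$ and avoids $x_{i+1},\dots,x_k$. Any path from $a$ to $x_j$ can be cut at its first vertex in $\{x_j,\dots,x_k\}$. The result is clean at some $j'\ge j$, and its reduced cost is no larger. The pool is closed under such cuts, because it contains all initial segments of its members.

### A.2 A single match

**Lemma 7.** *Let $P$ be clean at $i<k$, with $\bar c(P)\le nr$. If $P$ loses a match to $P'$, then there is $j\ge i$ with $x_j\in P'$ and*

$$\bar c(P'[..x_j])\le\bar c(P)+\frac{(j-i)\,r}2+\eta .$$

*Proof.* Let $\Gamma=\max\{\bar c(P'),nr\}$ and $\bar\tau=\tau+5n\Gamma$. Set

$$\bar r=r_{d-1}(\bar\tau)=r+15n^3\kappa\Gamma\le\frac{2\Gamma}n,\qquad \bar\delta=\delta(\bar\tau)=\delta+5n\kappa\Gamma .$$

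Then

$$\tau+\Gamma+n^2\bar r+n\bar r\le\bar\tau.\tag{2}$$

*Choosing $j$.* Call $j\ge i$ a *contact* if $x_j\in P'$. The index $i$ is a contact, and $k$ is not. For a contact $j$, let $\omega_j$ be the least reduced cost of a path from $x_j$ to $b$ in $G[U_{x_j}]$, or $\infty$ if there is none. The last contact has $\omega_j=0$, because $P$ is clean. Let $j$ be the smallest contact with

$$\omega_j\le(k-1-j)\,n\bar r,\tag{3}$$

and put $w=x_j$.

*The suffix.* The cheapest filling of the instance defining $S_w$ gives a path with gap $\tau+\bar c(P'[..w])+\omega_j$. This is at most $\bar\tau$ by (2). Hence $(\ast_{d-1})$ gives

$$\bar c(S_w)\le\omega_j+n\bar r\le(k-j)\,n\bar r\le n^2\bar r .$$

We claim that $S_w$ contains no $x_l$ with $i\le l<j$. If it did, $l$ would not be a contact, since $S_w$ meets $P'$ only in $w$. Let $j'$ be the last contact before $l$. Follow $x$ from $x_{j'}$ to $x_l$, and then follow $S_w$ to $b$. This walk lies in $G[U_{x_{j'}}]$. Erasing its loops shows that

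$$\omega_{j'}\le(k-j)\,n\bar r\le(k-1-j')\,n\bar r,$$

which contradicts the minimality of $j$.

*The middle.* If $j>i$, the claim shows that $(x_i,\dots,x_j)$ is a filling of the instance defining $M_w$. It has reduced cost zero, so it is a cheapest one. The resulting path has gap $\tau+\bar c(P)+\bar c(S_w)\le\bar\tau$. Thus $(\ast_{d-1})$ gives $\bar c(M_w)\le(j-i)\bar r$. This also holds when $j=i$.

*The comparison.* Write $\gamma=\bar c(P'[..w])$. By (2), both paths queried for $w$ have gap at most $\bar\tau$. Therefore

$$e(P,P')\le\bar c(P)+(j-i)\bar r-\gamma+2\bar\delta .$$

Since $P$ lost, $\bar c(P')-\bar c(P)\le e(P',P)\le e(P,P')$. Combining these bounds and using $(15n^4+10n)\kappa\le1/(24n^3)$, we get

$$\bar c(P')+\gamma\le2\bar c(P)+(j-i)r+2\delta+\frac{\Gamma}{24n^3}.\tag{4}$$

The right side is at most $4nr+\Gamma/2$, so $\Gamma\le8nr$. The last term of (4) is then at most $r/(3n^2)$. Finally, $\gamma\le\bar c(P')$, so the left side is at least $2\gamma$. Dividing by two proves the lemma. ∎

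### A.3 Completing the induction

Let $\zeta=r/2+(n^2-1)\eta$, so that $\zeta\le r$ by (1). Suppose that at the start of a pass the pool contains a path that is clean at some $i<k$ and has reduced cost at most $i\zeta$. This holds initially with $i=0$. We show that after the pass it holds for a larger index.

Follow this path through the tournament at $x_i$. Whenever the followed path loses, apply Lemma 7 and cut $P'[..x_j]$ to a path that is clean at some $j'\ge j$.

- If $j'=i$, the winner is itself clean at $i$, and its reduced cost exceeds the loser's by at most $\eta$. Follow the winner.
- If $j'>i$, stop.

There are at most $n^2-1$ matches. The followed path therefore always has reduced cost at most $(i+1)\zeta\le nr$, as the lemma requires.

If we stop, we have a pool path that is clean at $j'$, with reduced cost at most

$$i\zeta+(n^2-1)\eta+\frac{(j'-i)r}2\le j'\zeta .$$

Otherwise the winner of the tournament is clean at $i$. Its extension by $(x_i,x_{i+1})$ enters the pool, is clean at $i+1$, and has reduced cost at most $(i+1)\zeta$.

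After $n$ passes the pool thus contains a filling of reduced cost at most $k\zeta\le nr$. Its interval has width at most $\delta+\kappa nr\le\eta$. The returned filling has reduced cost at most $k\zeta+\eta$, which is at most $k\,r_d(\tau)$ by (1). This proves $(\ast_d)$. ∎

## B Analysis of Handicap

If $T<K^{2J}$, playing a fixed path satisfies Theorem 5. We therefore assume $T\ge K^{2J}$. Then $n$, $hJ$, $3^{J+2}$ and $K^J$ are all at most $T$, and

$$\lambda_j=\rho^{-(J-j+1)/2}\le K^{-(J-j+1)}.\tag{5}$$

A *$j$-phase* is a maximal period, possibly containing no rounds, without a call to Restart$(i)$ for any $i\le j$. The whole game is the only $0$-phase, and $I_0$ denotes all rounds played so far. Both $\Sigma_j$ and $\hat\phi_j$ are constant during a $j$-phase.

We add a safeguard. If level $j$ is about to be cleared for the $(h+1)$st time within one $(j-1)$-phase, the algorithm *gives up* and plays a fixed path from then on.

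**Theorem 8.** *For suitable absolute constants $C_1,C_2$, Handicap runs in time $n^{O(\log T)}$ and has $\mathrm{Regret}(T)\le4K^JR\,T^{1/J}+6$.*

Since $K^JR=(n\log T)^{O(J)}\sqrt T$, this implies Theorem 5.

### B.1 Phases and estimates

**Counting phases.** While every $H_i$ has at most $h$ elements, the total exploration probability is at most $1/2$, and

$$mp_0\,\mathrm{Id}\preceq\Sigma_j\preceq2m\,\mathrm{Id}.$$

An insertion into $H_j$ multiplies $\det\Sigma_j$ by $1+\nu_j(y)^2>2$, and any change to $\Sigma_{j-1}$ empties $H_j$. Hence $|H_j|\le m\log_2(2/p_0)<h$ at all times, for $C_1\ge5$. Together with the safeguard, this shows that each $(j-1)$-phase consists of at most $(h+1)^2=K$ $j$-phases.

In particular, Lookahead is started at most $T+K^J\le2T$ times, each with depth $O(\log T)$. This proves the running time.

**The flow algorithm.** We use the following result, with $z^\circ$ the point of $\mathcal Q$ of least norm $\|\cdot\|_J$ and with $L=2/\sqrt{p_0}$.

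**Fact 9 (Cutkosky and Orabona, 2018).** *Let $\mathcal Q$ be a closed convex set in a Euclidean space with norm $\|\cdot\|$, and let $z^\circ\in\mathcal Q$. There is a deterministic online algorithm, using one projection per round, with the following guarantee. If $\|g_s\|_*\le L$ for all $s$, then for all $t\le T$ and $z\in\mathcal Q$,*

$$\sum_{s\le t}\langle g_s,z_s-z\rangle\le O\Big(L+\|z-z^\circ\|\Big(L+\sqrt{\textstyle\sum_{s\le t}\|g_s\|_*^2}\Big)\log\big(2+T\|z-z^\circ\|\big)\Big).$$

**Lemma 10.** *For $C_2$ large enough, there is an event $\mathcal G$ of probability at least $1-T^{-3}$ on which the following hold for all $y\in\mathcal P$.*

*(a) For $0\le j\le J$ and every interval $I$ inside a $j$-phase, $|\hat D^{\,j}_I(y)-D_I(y)|\le B\|y\|_j$.*

*(b) At all times, $D_{I_J}(y)\ge-3B\|y\|_J$.*

*Proof.* Let $\|g\|_{j,*}=\sqrt{g^\top\Sigma_jg}$, and let $\mathbb E_t$ be the expectation over the draw in round $t$. We have $\mathbb E_t\hat\ell^{\,j}_t=\ell_t-mp_0\Sigma_j^{-1}\ell_t$. Consequently,

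$$\|\mathbb E_t\hat\ell^{\,j}_t-\ell_t\|_{j,*}\le\mu\le\sqrt{m/T},\qquad \|\hat\ell^{\,j}_t\|_{j,*}\le p_0^{-1/2}=\sqrt{2hJT},\qquad \mathbb E_t\|\hat\ell^{\,j}_t\|_{j,*}^2\le m.\tag{6}$$

The last bound holds because this expectation is at most the trace of $\Sigma_j^{-1}(\Sigma_j-mp_0\mathrm{Id})$.

We use Freedman's (1975) inequality. If martingale differences are bounded by $b$ and their conditional variances sum to at most $\sigma^2$, then with probability $1-\beta$ all partial sums are $O(\sigma\sqrt{\log(2/\beta)}+b\log(2/\beta))$ in absolute value.

Fix a level $j$ and a starting round, and stop when that round's $j$-phase ends. Whether a round belongs to this phase is determined before its draw. Apply the inequality to each centered coordinate of $\Sigma_j^{1/2}\hat\ell^{\,j}_t$, and to the centered variables $\|\hat\ell^{\,j}_t\|_{j,*}^2$. A union bound over levels, starting rounds and coordinates shows that, with probability $1-T^{-3}$, all intervals $I$ as in (a) satisfy

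$$\Big\|\sum_{t\in I}(\hat\ell^{\,j}_t-\ell_t)\Big\|_{j,*}\le T\mu+O\big(\sqrt{mhJT}\log T\big),\qquad \sum_{t\in I}\|\hat\ell^{\,j}_t\|_{j,*}^2=O(hJT\log T).$$

Since $m\le h$, this gives (a).

For (b), note that $\|g_t\|_{J,*}\le L$, that $\|y-z^\circ\|_J\le2\|y\|_J$, and that $(2m)^{-1/2}\le\|y\|_J\le\sqrt{2hJT}$. Fact 9 therefore bounds the regret against $y$ by $B\|y\|_J$ on every initial segment $I$ of $I_J$. By (a) and $T\mu\le B$,

$$\sum_{t\in I}\langle g_t,z_t\rangle\le\sum_{t\in I}\ell_t(y)+3B\|y\|_J\le\sum_{t\in I_J}\ell_t(y)+3B\|y\|_J .$$

The maximum of the left side over $I$ is $\sum_{t\in I_J}q_t$. ∎

**True handicaps.** Define $\phi_j$ by the same updates as $\hat\phi_j$, with $D$ in place of $\hat D$, and let $\phi_0=\hat\phi_0=R$.

Each $(j-1)$-phase starts with $\phi_j=\phi_{j-1}$ and contains at most $h$ updates of $\phi_j$. By (5), their multipliers have product at most $(1+1/K)^h\le3$. On $\mathcal G$, therefore,

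$$|\hat\phi_j(y)-\phi_j(y)|\le3\Big(|\hat\phi_{j-1}(y)-\phi_{j-1}(y)|+h\lambda_jB\|y\|_{j-1}\Big).$$

We have $\lambda_j\|y\|_{j-1}=\nu_{j-1}(y)/\sqrt{p_J}$ and $\|y\|_J=\nu_J(y)/\sqrt{p_J}$. Unrolling the recursion gives

$$|\hat\phi_J(y)-\phi_J(y)|+|\hat D^{\,J}_{I_J}(y)-D_{I_J}(y)|\le W\nu(y).\tag{7}$$

Also $3B\|y\|_J\le W\nu(y)$.

By construction, $D_{I_J}+\phi_J$ is a constant plus a nonnegative combination of the loss vectors. The same recursion bounds this combination on $\mathcal P$ by $3^{J+2}T\le T^2$. So it is a valid cost function for Theorem 3 with $F=T^2$.

### B.2 The check certifies all paths

**Lemma 11.** *Suppose that $\mathcal G$ holds and that $\phi_J\ge R$ on $\mathcal P$ when round $t$ is played. Then after the round, $D_{I_J}+\phi_J\ge0$ on $\mathcal P$.*

*Proof.* Let $\Psi^-$ and $\Psi^+$ denote $D_{I_J}+\phi_J$ just before and just after the Play step. Suppose that $\Psi^+(x)<0$ for some $x\in\mathcal P$.

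Consider the last run of Lookahead before this step. Every path $y$ it queried was safe, and so

$$\phi_J(y)\ge(R/2-W)\,\nu(y).$$

This follows from the hypothesis if $\nu(y)=1$, and from (7) otherwise. Lemma 10(b) then gives $\Psi^+(y)\ge(R/2-2W)\nu(y)$. Measuring gaps with respect to $\Psi^-$, we obtain

$$\mathrm{gap}(y)\ge\Psi^-(y)-\Psi^-(x)\ge\Psi^+(y)-\Psi^+(x)-1\ge(R/2-3W)\,\nu(y)\ge\frac{2W\nu(y)}\kappa .$$

By (7), the interval given for $y$ contains $\Psi^-(y)$. Its width is $2W\nu(y)\le\kappa\,\mathrm{gap}(y)$. All answers in this run were thus $\xi$-accurate, and Theorem 3 says that the returned path has gap at most $1$. But that path was queried, so its gap is at least $2W/\kappa>1$. This is a contradiction. ∎

### B.3 The leads pay for the handicaps

**Lemma 12.** *On $\mathcal G$, until the algorithm gives up, the following hold on $\mathcal P$:*

$$R=\phi_0\le\phi_1\le\dots\le\phi_J,\qquad D_{I_j}+K^{J-j}\phi_j\ge0\quad(0\le j\le J).$$

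*Proof.* We use induction over the steps of the algorithm. Clearing level $j$ adds $\lambda_j(D_{I_j}+K^{J-j}\phi_j)\ge0$ to $\phi_j$. A restart copies $\phi_j$ to the finer levels and empties the intervals $I_i$ for $i\ge j$. Both claims are preserved by these operations.

After a Play step, the second claim holds for $j=J$ by Lemma 11. Suppose that it holds for $j$, and put $N=K^{J-j}$. Write the current $(j-1)$-phase as a sequence of at most $K$ $j$-phases, with leads $D^{(k)}$ and handicaps $\phi^{(k)}$. Each *surplus*

$$S_k=D^{(k)}+N\phi^{(k)}$$

is nonnegative. Moreover, $\phi^{(k)}$ equals $\phi_{j-1}$ plus $\lambda_j$ times a sum of some of the earlier surpluses. So $\phi^{(k)}\le\phi_{j-1}+\lambda_j\sum_lS_l$, and

$$D_{I_{j-1}}=\sum_kS_k-N\sum_k\phi^{(k)}\ge(1-\lambda_jNK)\sum_kS_k-NK\phi_{j-1}.$$

By (5), $\lambda_jNK\le1$. This gives the claim for $j-1$. ∎

### B.4 Few clearings

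**Lemma 13.** *For $C_1$ large enough, the algorithm does not give up on $\mathcal G$.*

*Proof.* Fix a $(j-1)$-phase and suppose that clearing is triggered at level $j$ a total of $h+1$ times. Let $y^{(k)}\in H_j$ be the path that triggers the $k$th clearing, and let $S_k=D_{I_j}+K^{J-j}\phi_j$ at that moment. By Lemma 12, $S_k\ge0$ on $\mathcal P$. Put $u=R/\lambda_j^2$.

Since $y^{(k)}\in H_j$, we have $B\|y^{(k)}\|_j\le B/\sqrt{p_j}\le u$. Lemma 10(a) gives

$$S_k(y^{(k)})\ge\Theta_j-u=2u.\tag{8}$$

Now consider the moment just before $y=y^{(k)}$ was inserted. It came after the previous clearing, because a clearing empties $H_j$. At that moment $y$ was unsafe, and $\nu_i(y)\le1$ for all $i<j$. For $i\ge j$,

$$\nu_i(y)\le\sqrt{p_J}\,\|y\|_{j-1}=\nu_{j-1}(y)/\lambda_j .$$

Thus $\nu(y)\le1/\lambda_j$. By Lemma 12 and (7),

$$\lambda_j\sum_{l<k}S_l(y)\le\phi_j(y)\le\phi_J(y)\le(R/2+W)\,\nu(y)\le R/\lambda_j .$$

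Hence

$$\sum_{l<k}S_l(y^{(k)})\le u.\tag{9}$$

Every path uses exactly one edge leaving the source, so constants are linear functions on $\mathcal P$. Write $S_k(y)=\langle\theta_k,y\rangle$ accordingly. By (6), $q_t\le2/p_0\le4T^2$. The update rule then gives $\|\theta_k\|_2\le C_2T^{O(1)}$, where the exponent does not depend on $C_1$.

Let $M_k=\mathrm{Id}+\sum_{l<k}\theta_l\theta_l^\top$. By (9) and nonnegativity of the surpluses,

$$(y^{(k)})^\top M_k\,y^{(k)}\le m+u^2\le2u^2 .$$

Together with (8), the Cauchy–Schwarz inequality gives $\theta_k^\top M_k^{-1}\theta_k\ge2$. So $\det M_{k+1}\ge3\det M_k$, and

$$3^{h+1}\le\det M_{h+2}\le(C_2T)^{O(m)} .$$

This is impossible once $C_1$ is a large enough constant. ∎

### B.5 Proof of Theorem 8

Let $\pi_t$ be the total exploration probability in round $t$. By (6) and the definition of $g_t$,

$$\mathbb E_t\langle g_t,z_t\rangle\ge\ell_t(z_t).$$

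Lemma 1 then gives, for every round before the algorithm gives up,

$$\mathbb E_t\,\ell_t(y_t)\le(1-\pi_t)\,\mathbb E_t\langle g_t,z_t\rangle+\sum_jp_j\sum_{y\in H_j}\ell_t(y).$$

On each $J$-phase, $\pi_t$ is constant and $\sum_t\langle g_t,z_t\rangle\le\sum_tq_t$. The expected loss of these rounds is therefore at most $\mathbb EX$, where

$$X=\sum_t\Big((1-\pi_t)q_t+\sum_jp_j\sum_{y\in H_j}\ell_t(y)\Big)=\sum_tq_t+\sum_{j=1}^Jp_j\sum_{j\text{-phases }I}\ \sum_{y\in H_j}D_I(y).$$

Suppose that $\mathcal G$ holds. By Lemma 13, the algorithm runs for all $T$ rounds. Lemma 12 with $j=0$ gives

$$\sum_tq_t\le\min_{x\in\mathcal P}\sum_t\ell_t(x)+K^JR .$$

Consider a nonempty $j$-phase $I$ and a path $y\in H_j$. Just before the last round of $I$ was played, the estimated lead over $y$ was below $\Theta_j$. That round adds at most $1$ to the true lead, since $q_t\ge0$. Hence

$$D_I(y)\le\Theta_j+B/\sqrt{p_j}+1\le2\Theta_j .$$

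There are at most $K^J$ phases at each level, and $p_j\Theta_j=3R\rho\,p_J$. The exploration term of $X$ is thus at most

$$J\cdot K^J\cdot h\cdot6R\rho\,p_J=3K^JR\rho .$$

So $X\le\min_x\sum_t\ell_t(x)+4K^JR\rho$ on $\mathcal G$.

Outside $\mathcal G$, we have $X\le5T^3$, and the rounds after giving up cost at most $T$. This event has probability at most $T^{-3}$, so it contributes at most $6$ to the regret. Since $\rho=T^{1/J}$, the theorem follows. ∎
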